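# Hamilton Cycles and Perfect Matchings in Random Annulus Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random annulus graph, $n$ random points of a circle or a sphere are joined when their distance lies between two radii. Galhotra, Mazumdar, Pal and Saha showed that the missing short edges do surprisingly little harm to connectivity. We ask when these graphs contain a Hamilton cycle or a perfect matching.

For radii of order $\log n/n$ on the circle we find the sharp threshold. It has three phases, and in two of them it lies strictly above the connectivity threshold. For arbitrary radii on the circle we find the order of the threshold, which depends on the arithmetic of the inner radius $r$. For fixed $r$, the average degree needed is of order $\log n$ if $r$ is a fraction with odd denominator, $\sqrt n$ if the denominator is even, and $(\log n)^{3/2}$ for almost every $r$. On spheres of dimension at least two, with radii at the connectivity scale, isolated vertices determine the threshold.

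## 1 Introduction

Connectivity is often only the first thing required of a network. One may also need to pair up the nodes along links, or to arrange them all in a ring. In the standard random graph models this costs almost nothing extra. In the Erdős–Rényi graph, perfect matchings and Hamilton cycles appear, to first order, at the connectivity threshold (Erdős and Rényi, 1966; Komlós and Szemerédi, 1983). The same is true of random geometric graphs (Díaz et al., 2007), which in fact become Hamiltonian at the moment they become 2-connected (Balogh et al., 2011; Müller et al., 2011).

The proofs for geometric graphs use the fact that nearby points form a clique, so that a cycle passing through a region can collect all the points there. The *random annulus graph* has no such cliques, because two points are joined only if they are neither too far apart nor too close. Galhotra et al. (2023) studied this graph in order to recover communities in the geometric block model. They proved that on the circle one can delete the shorter half of the edges of a barely connected geometric graph without disconnecting it. This suggests the question of the present paper: **do the long edges also suffice for a Hamilton cycle, or at least for a perfect matching?**

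On the circle they do not. Nearby points now form an independent set whose members compete for the same neighbors, and Hall's condition can fail long after the graph is connected. We determine when this stops.

We know of no earlier work on matchings or Hamilton cycles in this model. Lichev and Mihaylov (2021) study deterministic annulus graphs, and Martinez-Figueroa (2022) studies the chromatic number for thin annuli of fixed radius. For random edge subgraphs of specially constructed bipartite graphs, Hall's condition is known to fail after the isolated vertices have disappeared (Glebov et al., 2021). Our exponent $3/2$ comes from the planar matching theorems of Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989). Goel et al. (2005) applied such theorems to planar geometric graphs, whereas here they govern a one-dimensional model.

## 2 Description of Our Results

Logarithms are natural, and *whp* means with probability $1-o(1)$. We write $\|x\|$ for the distance from $x$ to the nearest integer. For even $n$ a Hamilton cycle contains a perfect matching, so our positive results cover both structures.

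**Definition** (Galhotra et al., 2023). The graph ${\rm RAG}^*_1(n,[r_1,r_2])$ has $n$ independent uniform points of $\mathbb R/\mathbb Z$ as vertices, with $x,y$ adjacent when $r_1\le\|x-y\|\le r_2$. The graph ${\rm RAG}_t(n,[r_1,r_2])$ is defined likewise on the unit sphere $S^t$, with Euclidean distance.

### 2.1 Random annulus graphs in one dimension

By Galhotra et al. (2023), the connectivity threshold of ${\rm RAG}^*_1(n,[\frac{b\log n}{n},\frac{a\log n}{n}])$ is $a=\max\{1,b+\frac12\}$.

**Theorem 1 (Sharp threshold on the circle).** *Fix $0\le b<a$ and let*
$$a^*(b)=\begin{cases}1,&0\le b\le 3-2\sqrt2,\\ \frac12(1+\sqrt b)^2,&3-2\sqrt2\le b\le1,\\ b+1,&b\ge1.\end{cases}$$
*Then whp ${\rm RAG}^*_1(n,[\frac{b\log n}{n},\frac{a\log n}{n}])$ (i) has a Hamilton cycle if $a>a^*(b)$, and (ii) has neither a Hamilton cycle nor a perfect matching if $a<a^*(b)$.*

| $b$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 1 | 2 |
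|---|---|---|---|---|---|---|---|
| Threshold $a$ for connectivity | 1 | 1 | 1 | 1 | 1.25 | 1.5 | 2.5 |
| Threshold $a$ for Hamiltonicity | 1 | 1 | 1.125 | 1.457 | 1.741 | 2 | 3 |

Thus the fraction of shortest edges that can be deleted for free falls from $1/2$ to $3-2\sqrt2\approx0.17$. For $b\ge1$, a Hamilton cycle needs twice the average degree that connectivity does. Between the two thresholds the graph is $k$-connected for every fixed $k$ (see Section 4), yet it has no perfect matching.

### 2.2 Arbitrary radii

Now let the connection interval be $[r,r+w]\subseteq[0,\frac12]$, where $r$ and $w>0$ depend on $n$ in any way. Put $\rho=nw$, so that the average degree is about $2\rho$. For integers $k\ge1$ define
$$\ell(k)=\max\{k,\ \|kr\|/w\},\qquad g_o=\min_{k\text{ odd}}\ell(k),\qquad g_e=\min_{k\text{ even}}\ell(k).$$
Consider closed walks on the circle with step lengths in $[r,r+w]$. Up to constant factors, $g_o$ is the least odd number of steps in such a walk. Similarly, $g_e$ is the least even number of steps when the numbers of clockwise and counterclockwise steps must differ. The next theorem places the threshold at
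$$\rho\asymp\log n+(\log g_e)^{3/2}+g_o/g_e .$$

**Theorem 2 (Threshold for all radii).** *Let $\Phi=\max\{\log n,(\log g_e)^{3/2}\}$. There are absolute constants $K>\kappa>0$ such that whp ${\rm RAG}^*_1(n,[r,r+w])$*

*(i) has a Hamilton cycle if $\rho\ge K\Phi$ and $\rho g_e/g_o\to\infty$;*

*(ii) has neither a Hamilton cycle nor a perfect matching if $\rho\le\kappa\Phi$ or $\rho g_e/g_o\to0$.*

Say that the threshold has order $T(n)$ if conclusion (i) holds when $\rho/T\to\infty$ and conclusion (ii) holds when $\rho/T\to0$.

**Corollary 3.** *For fixed $r\in[0,\frac12)$, the threshold has order*

1. *$\log n$, if $r$ is a reduced fraction with odd denominator;*
2. *$\sqrt n$, if $r$ is a reduced fraction with even denominator;*
3. *$(\log n)^{3/2}$, for almost every $r$ and for every quadratic irrational $r$.*

*For $1/n\le r\le n^{-1/2}$ it has order $\max\{\log n,(\log nr)^{3/2}\}$.*

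In contrast, $\rho\ge12\log n$ gives connectivity for every $r$ (see Section 5).

### 2.3 Random annulus graphs in higher dimension

Let $\psi(t)$ be the area of $S^t$ divided by the volume of the unit ball of $\mathbb R^t$. Galhotra et al. (2023) proved that the graph in the next theorem has isolated vertices whp when $a^t-b^t<\psi(t)$. The theorem is therefore sharp.

**Theorem 4.** *Fix $t\ge2$ and $0\le b<a$ with $a^t-b^t>\psi(t)$. Then ${\rm RAG}_t(n,[b(\frac{\log n}n)^{1/t},a(\frac{\log n}n)^{1/t}])$ has a Hamilton cycle whp.*

### 2.4 Why the circle behaves like a plane

An edge is a step of $\pm r$ plus a small correction. Write the points near a vertex, in graph distance, as $kr+yw$ with $(k,y)\in\mathbb Z\times\mathbb R$. In these coordinates the graph is two-dimensional, and it is bipartite according to the parity of $k$, until the coordinates wrap around.

The three terms of the threshold are three ways for the two sides to be out of balance: on a small set, along a rough planar curve, or across a long thin torus. Theorem 1 comes from solving the first of these problems exactly.

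Section 3 reduces Hamiltonicity to a Hall condition. Sections 4, 5 and 6 prove the sufficient conditions in Theorems 1, 2 and 4. Appendix A proves the necessary conditions, and Appendix B contains two deferred lemmas and the proof of Corollary 3.

We use one standard fact repeatedly. An event of probability $p$ for a Poisson process with mean $n$ points has probability at most $3\sqrt n\,p$ for exactly $n$ points. We call this step *de-Poissonization*.

## 3 From Cells to Hamilton Cycles

Let $G$ be the random graph. Partition the space into at most $n$ *cells*. A *cell graph* $H$ is a simple graph on the cells such that any two points in linked cells are at an allowed distance. Write $\Gamma(I)$ for the set of cells linked to some cell of $I$. Write $\nu_i$ for the number of vertices of $G$ in cell $i$, and $\nu(\cdot)$ for the number in a region or a set of cells.

The first lemma combines three known devices: the doubled spanning tree (as in Balogh et al., 2011), the completion of a tour by a transportation problem (Cosmadakis and Papadimitriou, 1984), and the restriction of Hall's condition to independent sets (Tutte, 1953).

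**Lemma 5.** *Let $n\ge3$. Let $F$ be a connected subgraph of $H$ whose vertices are the nonempty cells, and suppose $\nu'_i=\nu_i-\deg_F(i)\ge0$ for all $i$. If $\nu'(\Gamma(I))\ge\nu'(I)$ for every independent set $I$ of $H$, then $G$ is Hamiltonian.*

*Proof.* Let $J$ be any set of cells. Then $I=J\setminus\Gamma(J)$ is independent, and $\Gamma(J)$ contains the disjoint sets $J\setminus I$ and $\Gamma(I)$. Hence $\nu'(\Gamma(J))\ge\nu'(J)$.

By Hall's theorem there is a directed multigraph, supported on the links of $H$, with in-degree and out-degree $\nu'_i$ at each $i$. Add both orientations of every edge of $F$. The result is connected on the nonempty cells, so it has an Euler tour, and this tour visits cell $i$ exactly $\nu_i$ times. Using a different vertex at each visit gives a Hamilton cycle. ∎

Define the *mass* of a set of cells by $m(I)=\mathbb E\nu(I)/\log n$. Call a nonempty set of cells *coherent* if it is connected under the relation of having a common neighbor in $H$. Given a degree bound $\Delta$, call a cell *dense* if $\nu_i\ge\Delta$ and *sparse* otherwise.

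**Lemma 6.** *Let $\Delta$, $\eta>0$ and $\sigma>1$ be constants. Suppose that $H$ has maximum degree at most $\Delta$, that all cell masses lie in $[\eta,1/\eta]$, and that:*

*(a) $m(\Gamma(I))\ge(1+\eta)m(I)$ for every independent $I$;*

*(b) for each fixed $k$ and large $n$, every coherent independent set $I$ of $k$ cells has $\sqrt{m(\Gamma(I))}-\sqrt{m(I)}\ge\sqrt\sigma$;*

*(c) whp the dense cells induce a connected subgraph and every cell has a dense neighbor.*

*Then $G$ is Hamiltonian whp.*

*Proof.* Let $F$ be a spanning tree of the dense cells, with each nonempty sparse cell attached as a leaf. Every independent set splits into coherent sets with disjoint neighborhoods. By Lemma 5 it therefore suffices that
$$\nu(\Gamma(I))\ge\nu(I)+\Delta^2|I|\tag{1}$$
for all coherent independent $I$.

Put $x=\sqrt{m(\Gamma(I))/m(I)}\in[1,\sqrt\Delta/\eta]$ and $\beta(I)=(\sqrt{m(\Gamma(I))}-\sqrt{m(I)})^2$. Since $I$ and $\Gamma(I)$ are disjoint,
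$$\mathbb E\,x^{\nu(I)-\nu(\Gamma(I))}\le n^{m(I)(x-1)+m(\Gamma(I))(1/x-1)}=n^{-\beta(I)}.$$
By Markov's inequality, (1) fails with probability at most $C^{|I|}n^{-\beta(I)}$ for a constant $C$.

There are at most $n(e\Delta^2)^k$ coherent sets of size $k$. By (a), $\beta(I)\ge c|I|$ for a constant $c>0$, so all sizes $k>2/c$ together contribute $o(1)$ to the union bound. By (b), each of the remaining sizes contributes $O(n^{1-\sigma})$. ∎

## 4 Hamiltonicity in One Dimension: Proof of the Sufficient Condition in Theorem 1

Define
$$\gamma(a,b)=\min_{0\le s\le b}\Big(\sqrt{2(a-b+s)}-\sqrt s\Big)^2=\begin{cases}a-b,&a\le2b,\\(\sqrt{2a}-\sqrt b)^2,&a\ge2b.\end{cases}$$
The minimum is attained at $s=\min\{b,a-b\}$. The function $\gamma$ is continuous, homogeneous of degree one, strictly increasing in $a$, and at most $2(a-b)$. Solving $\gamma=1$ shows that $a>a^*(b)$ exactly when $\min\{a,\gamma(a,b)\}>1$. Likewise, $a<a^*(b)$ exactly when this minimum is less than $1$.

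The main ingredient is an isoperimetric inequality for independent sets. It concerns the integers, but it has the form of the *planar* Brunn–Minkowski inequality.

**Lemma 7.** *Let $1\le B<A$ be integers, and link two integers when their distance lies in $[B,A]$. Every finite nonempty independent set $I$ satisfies*
$$|\Gamma(I)|\ge\tfrac AB|I|\qquad\text{and}\qquad\sqrt{|\Gamma(I)|}\ge\sqrt{|I|}+\sqrt{\gamma(A,B)}.$$
*The first inequality also holds in $\mathbb Z_M$ for $M>4A$.*

*Proof.* Let $W=A-B$. Split $I$ into maximal runs in which consecutive elements differ by at most $W$. Suppose there are $q$ runs, and that the $j$th spans $s_j$ consecutive integers.

We have $s_j\le B$. Otherwise, the first element of the run at distance at least $B$ from its start would be at distance at most $A$ from it, contradicting independence. Let $s\le B$ be the mean of the $s_j$, so that $|I|\le qs$.

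The set $\Gamma^+=I+\{B,\dots,A\}$ is a disjoint union of intervals of sizes $s_j+W$. Thus $|\Gamma^+|=q(s+W)\ge\frac AB|I|$. This part of the argument is unchanged in $\mathbb Z_M$.

The set $\Gamma^-=I-\{B,\dots,A\}$ equals $\Gamma^+-(A+B)$. It contains an interval of size $\max_js_j+W\le A$, so it meets at least $s+W$ residue classes modulo $A+B$. In each of these classes, the least element of $\Gamma^-$ is not in $\Gamma^+$. Hence $|\Gamma(I)|\ge(q+1)(s+W)$, and
$$\sqrt{|\Gamma(I)|}-\sqrt{|I|}\ge\sqrt{(q+1)(s+W)}-\sqrt{qs}.$$

By Cauchy–Schwarz the right side is at least $\sqrt W$, which settles the case $A\le2B$. If $A\ge2B$, then $s\le W$, and the right side is nondecreasing in $q\ge1$. Its value at $q=1$ is at least $\sqrt{\gamma(A,B)}$ by the definition of $\gamma$. ∎

*Proof of Theorem 1(i).* For a constant $\delta>0$ put
$$B=\lfloor b/\delta\rfloor+2,\qquad A=\lfloor a/\delta\rfloor-2,\qquad W=A-B,\qquad k=\min\{A,2W\}.$$
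Choose $\delta$ so small that $W\ge2$, $\delta\gamma(A,B)>1$ and $\delta k>1$.

Cut the circle into $M=\lfloor n/(\delta\log n)\rfloor$ equal cells, each of mass $\delta+o(1)$. Link two cells when their indices are at cyclic distance in $[B,A]$. For large $n$ this is a cell graph of degree $\Delta=2(W+1)$. A coherent set of bounded size lies in an arc of boundedly many cells, so Lemma 7 gives conditions (a) and (b) of Lemma 6. It remains to prove (c).

Group the cells into consecutive *blocks* of between $2A$ and $4A$ cells. Any $k$ given cells are all sparse with probability at most $n^{-\delta k+o(1)}$. Hence whp no $k$ consecutive blocks contain $k$ sparse cells, and we assume this from now on. The $2(W+1)>k$ neighbors of a cell lie in three consecutive blocks, so one of them is dense.

Call a block *full* if all its cells are dense. A full block is connected, since its cells $i$ and $i+1$ have a common neighbor, $i-B$ or $i+B+1$, inside the block. The stretch between two successive full blocks has fewer than $k$ blocks, and therefore fewer than $k\le A$ sparse cells. So one of the $A$ progressions of difference $A$ crosses the stretch on dense cells only. All full blocks thus lie in one component of the dense cells.

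Any other component $C$ lies inside a single stretch, because no link jumps over a block. The $2(W+1)$ cells
$$\max C+\{B,\dots,A\}\qquad\text{and}\qquad\min C-\{B,\dots,A\}$$
are linked to $C$ but are not in $C$. They are therefore sparse, and they lie in the same stretch. This is impossible, which proves (c). ∎

**Remark.** The proof of (c) needs only $a>1$ and $a-b>\frac12$, and it works with any constant in the definition of a dense cell. Under these two conditions the graph is therefore whp $j$-connected for every fixed $j$.

## 5 Arbitrary Radii: Proof of the Sufficient Condition in Theorem 2

We use two lemmas, both proved in Appendix B.

**Lemma 8.** *Suppose $g_e<g_o$. Let $k$ be even with $\ell(k)=g_e$, and let $p$ be an integer nearest to $kr$. Then $p$ is odd and $\frac12\le wg_eg_o\le2$.*

For $f:\mathbb Z^2\to\mathbb R$, let $\|\nabla f\|_1$ be the sum of $|f(z)-f(z')|$ over the edges $zz'$ of the square lattice.

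**Lemma 9.** *For each $\epsilon\in(0,1)$ there is $K_\epsilon$ with the following property. Let $Q=\{0,\dots,\lambda-1\}^2$, and let $(\nu_z)_{z\in Q}$ be independent Poisson variables with mean $\mu\ge K_\epsilon(\log2\lambda)^{3/2}$. With probability at least $1-K_\epsilon e^{-\mu/K_\epsilon}$, every $f$ vanishing outside $Q$ satisfies*
$$\Big|\sum_zf(z)(\nu_z-\mu)\Big|\le\epsilon\mu\|\nabla f\|_1 .$$

We also need an elementary fact. For $v,z\in\mathbb R^2$ with $v\ne0$, some $z'\in z+\mathbb Zv$ satisfies
$$|z'|_\infty\le\tfrac12|v|_\infty+|\det(v,z)|/|v|_\infty.\tag{2}$$
To see this, reduce $z$ in a coordinate where $v$ has largest modulus, and solve for the other coordinate from the determinant.

### 5.1 The cell graph and its lattice

Cut the circle into $M=\lceil10/w\rceil$ equal cells indexed by $\mathbb Z_M$, and put $\mu=n/M\ge\rho/11$. Let $h$ be an integer nearest to $M(r+w/2)$, so that $[h-4,h+4]\subseteq[Mr,M(r+w)]$. Link cell $i$ to the cells $i\pm(h-1)$, $i\pm h$ and $i\pm(h+1)$. This gives a connected 6-regular cell graph $H$. In particular, when $\rho\ge12\log n$, whp no cell is empty and $G$ is connected.

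Define $\pi:\mathbb Z^2\to\mathbb Z_M$ by $\pi(x,y)=2hx+y$. Its kernel $\Lambda$ has index $M$. Let $\lambda$ be the least sup norm of a nonzero vector of $\Lambda$, so that
$$\lambda=\min_{x\ge1}\max\{x,M\|2xh/M\|\}\le M/2 .$$
Since $|h/M-r|\le w$ and $10\le Mw\le11$, we have $\frac12\ell(k)\le\max\{k,M\|kh/M\|\}\le22\ell(k)$ for all $k\ge1$. It follows that
$$g_e/4\le\lambda\le22g_e,\qquad\text{and}\qquad h=\pi(z)\text{ for some }z\text{ with }|z|_\infty\le22g_o.\tag{3}$$
For the second claim, take an odd $k$ attaining $g_o$ and put $z=(\frac{k+1}2,y)$, where $y\equiv-kh\pmod M$ has least modulus.

For $f:\mathbb Z_M\to\mathbb R$ let
$$D(f)=\|f(\cdot+1)-f\|_1+\|f(\cdot+2h)-f\|_1 .$$
The triangle inequality gives
$$\|f(\cdot+\pi(z))-f\|_1\le|z|_\infty D(f).\tag{4}$$

### 5.2 Discrepancy estimates

Put $\xi_i=\nu_i-\mu$ and fix $\epsilon=10^{-4}$. Assume the hypotheses of Theorem 2(i), with $K$ large.

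**Lemma 10.** *Whp, every $f:\mathbb Z_M\to\mathbb R$ satisfies $|\langle\xi,f\rangle|\le\epsilon\mu\,(D(f)+4\|f\|_1/\lambda)$.*

*Proof.* The map $\pi$ is injective on $Q=\{0,\dots,\lambda-1\}^2$. In the Poisson model, Lemma 9 therefore applies to each of the $M\le n$ translates $\tau+\pi(Q)$. Its hypothesis on $\mu$ follows from (3) and $g_e\ge2$. Since $\mu\ge\frac K{11}\log n$, the total failure probability is $O(1/n)$. After de-Poissonization, the conclusion holds whp for all translates.

Apply it to $f_\tau(z)=f(\tau+\pi(z))\mathbf 1_Q(z)$ and sum over $\tau$. The lemma follows from
$$\sum_\tau\sum_zf_\tau(z)\xi_{\tau+\pi(z)}=\lambda^2\langle\xi,f\rangle,\qquad\sum_\tau\|\nabla f_\tau\|_1\le\lambda^2D(f)+4\lambda\|f\|_1.\qquad∎$$

When $g_e<g_o$, the torus $\mathbb Z^2/\Lambda$ may be long and thin, and we must remove the term $\|f\|_1/\lambda$. We do so by averaging around the short direction.

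**Lemma 11.** *If $g_e<g_o$, then whp every $f$ satisfies $|\langle\xi,f\rangle|\le7\epsilon\mu D(f)$.*

*Proof.* Take $v=(u,j)\in\Lambda$ with $|v|_\infty=\lambda$, and define $\theta:\mathbb Z_M\to\mathbb Z_M$ by $\theta(i)=ui$. Then $\theta(1)=u$ and $\theta(2h)=-j$, so $\theta(\tau_0)=\lambda$ for some $\tau_0\in\{\pm1,\pm2h\}$.

Let $\Sigma=\theta^{-1}\{0,\dots,\lambda-1\}$. The map $\theta$ is $d$-to-one onto the multiples of $d=\gcd(u,M)$, and $d$ divides $\lambda$. Hence $|\Sigma|=\lambda$. Define
$$\bar f(i)=\frac1\lambda\sum_{\tau\in\Sigma}f(i+\tau).$$

*The part $f-\bar f$.* We claim that each $\tau\in\Sigma$ equals $\pi(z)$ for some $z$ with $|z|_\infty\le\lambda$. Any $z$ with $\pi(z)=\tau$ has $\det(v,z)\equiv\theta(\tau)\pmod M$. As $v$ is primitive in $\Lambda$, some $v'\in\Lambda$ has $\det(v,v')=M$. Adding a multiple of $v'$ to $z$, we get $0\le\det(v,z)<\lambda$. Then (2) gives an integer vector $z'$ with $\pi(z')=\tau$ and $|z'|_\infty<\lambda/2+1$, which proves the claim.

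By (4), $\|f-\bar f\|_1\le\lambda D(f)$. Also $D(f-\bar f)\le2D(f)$. Lemma 10 now gives $|\langle\xi,f-\bar f\rangle|\le6\epsilon\mu D(f)$.

*The part $\bar f$.* For $y\in\mathbb Z_M$ put $\phi(y)=\sum_{\theta(i)=y}f(i)$ and $\Psi(y)=\frac1\lambda\sum_{x=0}^{\lambda-1}\phi(y+x)$. Then $\bar f=\Psi\circ\theta$, and
$$\sum_y|\Psi(y+1)-\Psi(y)|=\frac1\lambda\sum_y|\phi(y+\lambda)-\phi(y)|\le\frac{\|f(\cdot+\tau_0)-f\|_1}\lambda\le\frac{D(f)}\lambda .$$
Let $S_y=\sum_{0\le\theta(i)\le y}\xi_i$ for $0\le y<M$. Since $S_{M-1}=0$, summation by parts gives $|\langle\xi,\bar f\rangle|\le\max_y|S_y|\cdot D(f)/\lambda$.

Now $S_y/n$ is the deviation of the empirical distribution function of $n$ independent samples from its mean. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990),
$$\Pr(\max_y|S_y|>\epsilon\mu\lambda)\le2\exp(-2\epsilon^2\mu^2\lambda^2/n).$$
This tends to zero, because (3) and Lemma 8 give $44^2\mu^2\lambda^2/n\ge\rho wg_e^2\ge\rho g_e/(2g_o)\to\infty$. So whp $|\langle\xi,\bar f\rangle|\le\epsilon\mu D(f)$ for all $f$. ∎

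### 5.3 Verifying Hall's condition

*Proof of Theorem 2(i).* Lemma 10, applied to a single cell, gives $\nu_i\ge\mu/2\ge6$. We may therefore take $F=H$ in Lemma 5. Let $I$ be independent, and put $\Gamma=\Gamma(I)$ and $e_I=|\Gamma|-|I|$. We must show that $\nu(\Gamma)-\nu(I)\ge6e_I$.

Each of $I-h$, $I+h$ and $I+h+1$ is a subset of $\Gamma$ that omits exactly $e_I$ of its cells. Hence $D(\mathbf 1_I)\le4e_I$ and $D(\mathbf 1_\Gamma)\le D(\mathbf 1_{I+h})+4e_I\le8e_I$. So $f=\mathbf 1_\Gamma-\mathbf 1_I$ has $D(f)\le12e_I$.

If $g_e<g_o$, Lemma 11 gives $|\langle\xi,f\rangle|\le84\epsilon\mu e_I$.

If $g_o\le g_e$, we use the fact that $I$ and $I-h$ are disjoint. By (3) and (4),
$$2|I|\le22g_o\cdot4e_I\le352\lambda e_I .$$
Thus $\|f\|_1=2|I|+e_I\le353\lambda e_I$, and Lemma 10 gives $|\langle\xi,f\rangle|\le1424\epsilon\mu e_I$.

In both cases $\nu(\Gamma)-\nu(I)=\mu e_I+\langle\xi,f\rangle\ge\mu e_I/2\ge6e_I$. ∎

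## 6 Hamiltonicity of High Dimensional Random Annulus Graphs: Proof of Theorem 4

Rescale the sphere so that the two radii are $b$ and $a$. We use geodesic distance, which changes the radii by $o(1)$. The strict inequality in the hypothesis absorbs this change. Choose $0<\delta<(a-b)/6$ and $\sigma$ with
$$1<\sigma<\big((a-3\delta)^t-(b+3\delta)^t\big)/\psi(t).$$

Take as cells the closed Voronoi cells of a maximal $\delta/2$-separated set. Each has diameter at most $\delta$ and contains a cap of radius $\delta/4$. Link two cells if they contain points at distance in $[b+2\delta,a-2\delta]$. This is a cell graph of bounded degree, with masses bounded above and below. We check the three conditions of Lemma 6.

**Condition (a).** Place an equilateral triangle of side $(a+b)/2$ by a uniformly random rotation. If one of its corners lies in the independent set $I$, the other two lie in $\Gamma(I)$ and not in $I$. Taking expectations gives $m(\Gamma(I))\ge2m(I)$.

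**Condition (b).** Let $I$ be any nonempty set of cells of bounded diameter. Project its surroundings onto a tangent plane, which distorts distances and areas by a factor $1+o(1)$. The image of $\Gamma(I)$ contains the Minkowski sum of the image of $I$ and the annulus with radii $b+3\delta$ and $a-3\delta$. Mass is area divided by the area of the unit sphere $S^t$. For large $n$, the Brunn–Minkowski inequality therefore gives $m(\Gamma(I))^{1/t}\ge m(I)^{1/t}+\sigma^{1/t}$. Raising this to the powers $t/2\ge1$ and $t$, we obtain
$$\sqrt{m(\Gamma(I))}\ge\sqrt{m(I)}+\sqrt\sigma,\qquad m(\Gamma(I)\setminus I)\ge\sigma.\tag{5}$$

**Condition (c).** Choose a constant $k$ such that any $k$ cells have mass at least $\sigma$. There are $O(n)$ sets of cells with diameter at most $24ak$ and mass at least $\sigma$. Each is entirely sparse with probability at most $n^{-\sigma+o(1)}$. So whp none of them is, and we assume this. By (5), every cell has a dense neighbor.

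Put a closed cap of radius $3a$ around the center of each sparse cell. Whenever two caps are within distance $3a$, replace them by one cap containing both, with radius at most the sum of their radii plus $3a$. By induction, a cap formed from $j$ cells has radius at most $6aj-3a$. The first cap formed from more than $k$ cells would be formed from at most $2k$, contradicting our assumption. The process thus ends with caps of radius at most $6ak$ that are more than $3a$ apart.

The complement $O$ of these caps is connected, since $t\ge2$. The cells meeting $O$ are dense. Two cells containing the same point $x\in O$ have a dense common neighbor, namely any cell containing a point at distance $(a+b)/2$ from $x$. Hence all cells meeting $O$ lie in one component of the dense cells.

Any other component $C$ lies inside a single cap. Then $\Gamma(C)\setminus C$ consists of sparse cells and has diameter at most $24ak$. By (5) its mass is at least $\sigma$, a contradiction. This proves (c) and the theorem. ∎

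## Appendix A. Necessary Conditions

A *cycle cover* is a permutation of the vertices that maps each vertex to a neighbor. A Hamilton cycle gives one, and so does a perfect matching.

### A.1 Proof of Theorem 1(ii)

**The case $a<1$.** Let $J$ be the number of gaps longer than $a\log n/n$ between consecutive points. Then $J\to\infty$ in probability (see the last appendix of Galhotra et al., 2023). When $J\ge2$ these gaps disconnect the graph.

For even $n$, number all the gaps cyclically, starting from the first sampled point. A perfect matching requires all long gaps to have indices of the same parity. The gaps are exchangeable, so given $J$ this has probability at most $2^{1-J}$.

**The case $a\ge1$ and $\gamma=\gamma(a,b)<1$.** Here $b>0$. Measure lengths in units of $\log n/n$, and put $s=\min\{b,a-b\}$ and $\beta=2(a-b+s)$. All neighbors of points of $P=(0,s)$ lie in the set $P'=[-a,s-b]\cup[b,a+s]$, which is disjoint from $P$ and has length $\beta$. If $\nu(P)>\nu(P')$, there is no cycle cover.

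Let $j=\lfloor\sqrt{s\beta}\log n\rfloor$. In the Poisson model, Stirling's formula gives
$$\Pr\big(\nu(P)=j+1,\ \nu(P')=j\big)=n^{-(\sqrt\beta-\sqrt s)^2+o(1)}=n^{-\gamma+o(1)}.$$
There are $n^{1-o(1)}$ disjoint translates of $P\cup P'$. The probability that none of them is an obstruction is at most $\exp(-n^{1-\gamma-o(1)})$. De-Poissonization completes the proof. ∎

### A.2 Proof of Theorem 2(ii)

We use the following lower bound.

**Theorem A** (Shor, 1986; Rhee and Talagrand, 1988). *There is $c_0>0$ with the following property. Place $m$ red and $m$ blue points independently and uniformly in a square. With probability tending to $1$ as $m\to\infty$, every matching in which each blue point lies above and to the right of its red partner leaves at least $c_0\sqrt m(\log m)^{3/4}$ red points unmatched.*

Take $\kappa=\min\{1/10,c_0^2/100\}$. By passing to subsequences, it suffices to rule out a cycle cover in three cases.

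**Case 1: $\rho\le\frac1{10}\log n$.** The set $P=[0,w]\cup[r,r+2w]\cup[-r-w,-r+w]$ has measure at most $5w$, and $P-P$ has measure at most $30w$. A maximal family of disjoint translates of $P$ therefore has at least $1/(30w)$ members.

If $P$ contains exactly one point and that point lies in $[0,w]$, then the point is isolated. In the Poisson model this has probability at least $\rho e^{-5\rho}$. So the probability of having no isolated vertex is at most $\exp(-ne^{-5\rho}/30)\le\exp(-\sqrt n/30)$, and we de-Poissonize.

**Case 2: $\frac1{10}\log n<\rho\le\kappa(\log g_e)^{3/2}$.** Here $L=\lfloor g_e/10\rfloor\to\infty$. For $(i,y)\in\{0,\dots,L-1\}\times[0,L)$, define
$$\text{the red position }\ 2ir+yw\qquad\text{and the blue position }\ (2i-3)r+(y-1)w .$$
All these positions are distinct. A coincidence between different multiples of $r$ would give $\ell(k)\le2L+1$ for some $k\ge1$, whereas $\ell(k)\ge\ell(2k)/2\ge g_e/2$. A coincidence with equal multiples is excluded by $L+1<g_e\le\ell(2)\le1/w$.

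Draw a vertex at a red or blue position $(i,y)$ as the point $(i+U,y)$, with independent uniform $U\in[0,1)$. Given the numbers $m_1,m_2$ of red and blue vertices, the drawn points are independent and uniform in $[0,L)^2$.

Every neighbor of a red vertex $(i,y)$ has the form $(2i'-3)r+(y'-1)w$ with $i'\in\{i+1,i+2\}$ and $y\le y'\le y+2$. So it is either a blue point above and to the right, or it lies in a fixed boundary set $Z$ of measure at most $(4L+4)w$.

Discard $|m_1-m_2|$ random points of the majority color. Whp at least $\rho L^2/2$ points of each color remain, and $\nu(Z)+|m_1-m_2|\le6\rho L$. A cycle cover would then give a matching as in Theorem A with at most $6\rho L$ unmatched red points. Whp this forces
$$6\rho L\ge c_0\sqrt{\rho/2}\,L(\log L)^{3/4},$$
that is, $\rho\ge\frac{c_0^2}{72}(\log L)^{3/2}$. This is false for large $n$.

**Case 3: $\rho>\frac1{10}\log n$ and $\rho g_e/g_o\to0$.** Eventually $g_e<g_o$. Take $k$ and $p$ from Lemma 8, and put $\theta(x)=(k/2)x\bmod1$. This map preserves the uniform distribution. Since $p$ is odd, adjacent vertices $x,x'$ satisfy
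$$\|\theta(x')-\theta(x)-\tfrac12\|\le\tfrac12\|kr\|+\tfrac12kw\le g_ew.$$

Let $P=\theta^{-1}[0,\frac12)$, and let $Z$ be the set where $\theta$ is within $g_ew$ of $0$ or $\frac12$. Every edge with an endpoint outside $Z$ joins $P$ to its complement. A cycle cover therefore forces $|\nu(P)-\nu(P^c)|\le\nu(Z)$.

The variable $(\nu(P)-\nu(P^c))/\sqrt n$ converges in law to a standard normal. On the other hand, Lemma 8 gives
$$\mathbb E\nu(Z)\le4\rho g_e=4\sqrt{n\rho wg_e^2}\le4\sqrt{2n\rho g_e/g_o}=o(\sqrt n).$$
So whp there is no cycle cover. ∎

## Appendix B. Proofs of Lemmas 8 and 9 and Corollary 3

*Proof of Lemma 8.* If $d=\gcd(k,p)>1$, then $\ell(k/d)\le g_e/d<\min\{g_e,g_o\}$, which is impossible. So $k$ and $p$ are coprime, and $p$ is odd.

For integers $k',p'$ write $v(k',p')=(k',(k'r-p')/w)$, and let $v=v(k,p)$. Then $|v|_\infty=g_e$, while $g_o$ is the least value of $|v(k',p')|_\infty$ with $k'$ odd. Moreover
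$$\det(v,v(k',p'))=(k'p-kp')/w.$$
For odd $k'$ the numerator is odd, so $1/w\le2g_eg_o$.

Next choose $k',p'$ with $k'p-kp'=1$. Then $k'$ is odd, and it stays odd when multiples of $v$ are added. By (2), $g_o\le g_e/2+1/(wg_e)$. As $g_e<g_o$, this gives $wg_eg_o\le2$. ∎

Lemma 9 is a consequence of the grid matching theorem.

**Theorem B** (Leighton and Shor, 1989; in this form, Talagrand, 2021, Chapter 4). *There is $C_0$ with the following property. Place $m\ge2$ independent uniform points in the unit square. With probability at least $1-C_0\exp(-(\log m)^{3/2}/C_0)$, the square can be divided into $m$ rectangles of area $1/m$, one for each point, so that every rectangle lies entirely within distance $C_0(\log m)^{3/4}/\sqrt m$ of its point.*

*Proof of Lemma 9.* Put $\eta=\epsilon/7$, and choose $c>0$ with $\sqrt2\,C_0(3c)^{3/4}\le\eta$. To make the failure probability exponentially small in $\mu$, we work in a larger square, of side $R=\lceil\exp(c\mu^{2/3})\rceil$. For large $K_\epsilon$ we have $R\ge\lambda$.

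Realize the $\nu_z$ as the counts in unit squares of a Poisson process of intensity $\mu$ on $[0,R]^2$. Except with probability $2e^{-\eta^2\mu/3}$, its total count $m$ satisfies $|m/R^2-\mu|\le\eta\mu/R$. In that case, for large $K_\epsilon$, we have $c\mu^{2/3}\le\log m\le3c\mu^{2/3}$.

Condition on such an $m$ and apply Theorem B. Except with probability $C_0\exp(-c^{3/2}\mu/C_0)$, each point receives a rectangle of area $R^2/m$ lying within distance $\eta$ of it.

Let $U$ be a union of unit squares of $[0,R]^2$, with perimeter $|\partial U|$. The union of the rectangles of the points in $U$ differs from $U$ only within distance $\eta$ of $\partial U$. That region has area at most $3\eta|\partial U|$. Since $m/R^2\le2\mu$ and $|U|\le R|\partial U|$,
$$\big|\nu(U)-\mu|U|\big|\le6\eta\mu|\partial U|+\eta\mu|U|/R\le\epsilon\mu|\partial U|.$$
This is the claim for indicator functions. For general $f$, integrate it over the level sets $\{f>y\}$ and $\{f<-y\}$ with $y>0$. ∎

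*Proof of Corollary 3.* Let $r=p/q$ in lowest terms. If $q$ is odd, then $g_o\le q$ and $g_e\le2q$. If $q$ is even, then $g_e\le q$ and $1/(qw)\le g_o\le1/w$, so $\rho g_e/g_o\asymp\rho^2/n$. Theorem 2 gives the first two claims.

For the other claims, monotonicity in $w$ allows us to assume $2\le\rho\le\log^2n$.

By the Borel–Cantelli lemma, for almost every $r$ there is $c>0$ with $k\|kr\|\ge c(\log2k)^{-5/4}$ for all $k\ge1$. By Liouville's theorem, quadratic irrationals satisfy this too. Apply it to an even $k$ attaining $g_e$. Since $k\le g_e\le1/w\le n/2$, we get
$$wg_e^2\ge k\|kr\|\ge c(\log n)^{-5/4}.$$
Hence $\log g_e\asymp\log n$. By Lemma 8, also $g_o/g_e\le\max\{1,2/(wg_e^2)\}=O((\log n)^{5/4})$. The third claim follows.

Finally let $1/n\le r\le n^{-1/2}$, so that $r^2\le w/2$. For $k\le1/(2r)$ we have $\ell(k)=k\ell(1)$. For larger $k$ we have $\ell(k)\ge k\ge\max\{1,r/w\}=\ell(1)$. So $g_o=\max\{1,nr/\rho\}$ and $g_o\le g_e\le2g_o$. Thus $\log g_e=\log nr+O(\log\log n)$, and Theorem 2 gives the last claim. ∎
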